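# General Transportability of Optimal Policies – Acting on Heterogeneous Experiments under Limited Memory and Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent may be able to act optimally in a new domain even when it cannot predict the effects of its actions there. We determine when this is possible, given a causal diagram and any collection of fully recorded observational and experimental distributions from heterogeneous domains. Each action may depend on its own set of variables, subject only to acyclicity. The setting therefore covers forgetful agents and teams whose members signal to one another. We assume finite variables with no bound on their state spaces, positive distributions, and a known utility that may be any function of all the actions and of designated outcomes. We construct in polynomial time a set of *essential* variables, and prove that optimal policies are transportable if and only if the joint mechanism of this set is. The same construction gives a complete criterion for the value of information in influence diagrams, soluble or not, in which every action is a parent of a single utility node.

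## 1 Introduction

Experimental findings are usually carried to a new population so that someone can decide what to do there. Deciding can require less than predicting. A physician who sees a patient's age can choose the best treatment without knowing the age distribution of the population, although the average benefit depends on it. If a second physician continues the treatment without the patient's record, the two must coordinate, and the age distribution matters again.

The theory of transportability answers the question of prediction. Lee, Correa, and Bareinboim (2020) characterize the conditional effects that can be computed from arbitrary experiments in heterogeneous domains. Correa and Bareinboim (2020) treat the effects of given policies. Other work uses source data to bound rewards or to choose robustly (Adjaho and Christensen 2022; Jalaldoust, Bellot, and Bareinboim 2024; Park and Lee 2025). These results do not say when the data determine an exactly optimal policy.

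The obstacle is an open problem in decision analysis. Whether the mechanism of a sensor must be transported depends on whether the sensor can be worth reading. Complete criteria for this *value of information* are known for one decision (Everitt et al. 2021) and for *soluble* diagrams, in which nothing important is forgotten (van Merwijk, Carey, and Everitt 2022). For other diagrams there are sound reductions (Lauritzen and Nilsson 2001; Mahajan and Tatikonda 2015; Lee and Bareinboim 2020) and a partial converse (Carey, Lee, and Evans 2024).

We solve both problems for arbitrary acyclic patterns of observation. Throughout, state spaces are finite but unrestricted, and the utility may depend on every action. Our contributions are as follows:

1. We give five graphical rules that identify exactly the variables whose observation can be valuable to an action.
2. We derive a necessary and sufficient criterion for transporting optimal policies from positive distributions.
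3. We give a polynomial-time algorithm that decides the criterion. When it holds, the algorithm returns an objective, computable from the data, whose maximizers are optimal in the target.

Appendix A.1 describes the earlier ideas on which the proofs draw.

### 1.1 Preliminaries

A causal diagram $\mathcal G$ is an acyclic graph over observed variables $\mathbf V$ with directed and bidirected edges. Each bidirected edge stands for an unobserved confounder (UC). A model assigns finite state spaces, independent laws to the UCs, and to each observed variable a kernel given its parents and UCs. The *family* of a vertex consists of the vertex and its parents. Every vertex is its own descendant.

The *C-components* of $\mathbf T\subseteq\mathbf V$ are its connected components under bidirected edges. We write $Q[\mathbf T]=P_{\mathbf v\setminus\mathbf t}(\mathbf t)$. It is the product of the kernels of $\mathbf T$, averaged over the UCs.

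Let $\mathbf K\subseteq\mathbf T$ be connected by bidirected edges. We say that $\mathbf T$ *reduces to* $\mathbf K$ if $\mathbf K$ can be reached by steps of two kinds:

- delete a vertex outside $\mathbf K$ that has no child in the current set;
- pass to the C-component that contains $\mathbf K$.

In that case, if $P(\mathbf v)>0$, then $Q[\mathbf K]$ is computable from $Q[\mathbf T]$ by sums, products and ratios (Tian 2002; Tian and Pearl 2002).

## 2 Towards Transportability of Optimal Policies

We use the data model of Lee, Correa, and Bareinboim (2020). The domains $\pi^1,\dots,\pi^n$ share $\mathcal G$, and $\pi^*=\pi^1$ is the target. Each domain has a discrepancy set $\Delta^i\subseteq\mathbf V$, with $\Delta^1=\emptyset$. For $V\notin\Delta^i$, the kernel of $V$ and the laws of its UCs are those of the target. The data are the distributions $P^i_{\mathbf z}(\mathbf v\setminus\mathbf z)$, for all values $\mathbf z$ of all sets $\mathbf Z$ in a given collection $\mathbb Z^i$. We require $P^i(\mathbf v)>0$; see Kivva et al. (2022) on the need for positivity.

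**Definition 1 (Decision Problem).** A decision problem consists of a nonempty set of *actions* $\mathbf X\subseteq\mathbf V$, *outcomes* $\mathbf Y\subseteq\mathbf V\setminus\mathbf X$, and a *context* $\mathbf C_X\subseteq\mathbf V$ for each action. Its graph $\mathcal D$ is obtained from $\mathcal G$ by drawing the UCs as vertices and replacing the parents of each action $X$ by $\mathbf C_X$. We require $\mathcal D$ to be acyclic. Its vertices other than the actions are *chance* vertices.

From now on, graphical terms refer to $\mathcal D$ unless $\mathcal G$ is named. A *policy* sets each action to a function of its context. It is *optimal* for a utility $u(\mathbf x,\mathbf y)$ if it maximizes the expectation of $u$. Randomization cannot raise this maximum.

**Definition 2 (g-Transportability of Optimal Policies).** Optimal policies are g-transportable if the following holds for all finite state spaces and every utility $u(\mathbf x,\mathbf y)$. Some function of the data returns a policy that is optimal in the target, for every collection of models that generates those data.

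For example, let $\mathcal G$ have the edges
$$Z\to M\leftarrow X_1,\qquad M\to Y\leftarrow X_2,\qquad X_1\leftrightarrow M,\qquad X_2\leftrightarrow Y. \tag{1}$$
One source differs at $\{Z,Y\}$ and experiments on $X_1$. Another differs at $\{Z,M\}$ and experiments on $X_2$. The target provides no data, so $P^*(z)$ is unknown and policy values are in general undetermined. We will see that optimal policies are g-transportable when $\mathbf C_{X_1}=\{Z\}$ and $\mathbf C_{X_2}=\{X_1,M\}$. They are not if $X_2$ forgets $X_1$.

**Definition 3 (Supplied Set).** A set $\mathbf K$ connected by bidirected edges is *supplied* if there are $i$ and $\mathbf Z\in\mathbb Z^i$ such that $\mathbf K\cap(\Delta^i\cup\mathbf Z)=\emptyset$ and $\mathbf V\setminus\mathbf Z$ reduces to $\mathbf K$ in $\mathcal G$.

If $\mathbf K$ is supplied, the data determine $Q^*[\mathbf K]=Q^i[\mathbf K]$. The question is which sets must be supplied.

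## 3 A Graphical Criterion for Non-g-transportability

We assign to each action the set of vertices that can matter to it. These sets are defined together, because an action may need to anticipate the others.

**Definition 4 (Reach).** Given vertex sets $(\mathbf R_X)_{X\in\mathbf X}$, define:

- the *hidden set* $\mathbf H_X=\mathbf R_X\setminus\mathbf C_X$;
- the *boundary* $\mathbf B_X$, the chance vertices in $\mathbf R_X\cap\mathbf C_X$;
- the *signals* $\mathbf O_X$, the actions in $\mathbf C_X$ that have a parent in $\mathbf H_X$;
- the *live set* $\mathbf L$, the chance vertices with a possibly trivial directed path of chance vertices to $\mathbf Y\cup\bigcup_X\mathbf B_X$;
- the *inputs* $\mathbf T_V$ of each vertex $V$. For a live vertex, these are its chance parents. Other chance vertices have none. For an action, they are the members of $\mathbf C_V$ that lie in $\mathbf B_W$ for some action $W$ descending from $V$.

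The *reaches* are the smallest sets $\mathbf R_X$ that satisfy the following rules for every action $X$.

1. $\mathbf Y\subseteq\mathbf R_X$.
2. Every child of a vertex in $\mathbf H_X$ is in $\mathbf R_X$.
3. If the family of $V$ meets $\mathbf H_X$, then $\mathbf T_V\subseteq\mathbf R_X$.
4. If $V$ is an action, $Z\in\mathbf B_V$, and $Z,V\notin\mathbf C_X$, then $Z\in\mathbf R_X$.
5. Let $Z\to V_1\to\dots\to V_k\to W$ be a path in which $k\ge1$, all vertices but $Z$ are actions, $Z\in\mathbf T_W$, and $V_k\in\mathbf O_W$. If none of $Z,V_1,\dots,V_k$ is in $\mathbf C_X$, then $Z\in\mathbf R_X$.

All the auxiliary sets grow with the reaches, so the smallest solution exists. Rules 1–3 resemble d-connection. Rule 4 says that $X$ cares about what guides an action it cannot see. Rule 5 says that an unseen signal is tailored to what its receiver already knows.

**Definition 5 (Essential Variables).** The set $\mathbf E$ consists of the observed live variables whose family meets some $\mathbf H_X$.

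In Eq. (1), with $\mathbf Y=\{Y\}$, we get $\mathbf E=\{M,Y\}$. Each source supplies one of its two C-components. If $X_2$ forgets $X_1$, Rule 4 puts $Z$ in $\mathbf H_{X_2}$. Then $Z$ is essential, and no domain supplies it.

To illustrate Rule 5, take $Y\leftarrow Z\to M$ with $\mathbf Y=\{Y\}$ and
$$\mathbf C_{X_1}=\{Z,Y\},\qquad \mathbf C_{X_2}=\{Z,X_1\},\qquad \mathbf C_{X_3}=\{Y,X_2,M\}.$$
Here $X_1$ can tell $X_2$ about $Y$, in a code that depends on $Z$. To anticipate $X_1$, the action $X_3$ may need $M$, and $\mathbf E=\{Z,Y,M\}$. If $X_3$ also sees $X_1$, then $\mathbf E=\{Y\}$.

### 3.1 The Value of Information

The hidden sets have an exact meaning.

**Theorem 1.** *Let $Z\notin\mathbf C_X$ be an observed variable that is not a descendant of the action $X$. Adding $Z$ to $\mathbf C_X$ raises the optimal expected utility, for some finite model and some utility $u(\mathbf x,\mathbf y)$, if and only if $Z\in\mathbf H_X$.*

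*Proof sketch.* For $Z\in\mathbf H_X$, we place at $Z$ a random bit that the utility can decode and $X$ cannot, and we ask $X$ to guess it. Other actions must help to carry the bit to the utility. They would prefer to leak it or replace it, and we prevent this by authenticating what they carry. The converse follows from Thm. 3. The full proof is in Appendix A.2. □

### 3.2 Non-g-transportability of Optimal Policies

**Theorem 2.** *Suppose that some C-component of $\mathbf E$ is not supplied. Then there are two collections of finite positive models with the same data, and a utility $u(\mathbf x,\mathbf y)$, such that no policy is optimal in both targets. This includes randomized policies.*

*Proof sketch.* We bias a parity on the component, in opposite directions in the two targets, while keeping the data equal. The construction behind Thm. 1 delivers the parity to the utility and hides it from one action, which must bet on it. The full proof is in Appendix A.2. □

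## 4 A Sound and Complete Algorithm

Call a policy *lean* if each action reads only the actions and live variables in its context. For a lean policy $\sigma$ and an assignment $\mathbf n$ to the observed live variables, let $\sigma(\mathbf n)$ denote the resulting actions. Define
$$\tilde J(\sigma)=\sum_{\mathbf n}u\big(\sigma(\mathbf n),\mathbf n_{\mathbf Y}\big)\,Q[\mathbf E]\big(\mathbf n,\sigma(\mathbf n)\big). \tag{2}$$
In general this is not the expected utility of $\sigma$. Its maximizers are nevertheless optimal.

**Theorem 3.** *In every finite model and for every utility $u(\mathbf x,\mathbf y)$, each lean policy that maximizes $\tilde J$ is optimal among all policies. It remains optimal if every $\mathbf C_X$ is enlarged by observed variables outside $\mathbf H_X$, provided the graph stays acyclic.*

*Proof sketch.* We give each action all live information outside its hidden set and choose an optimum with a particular tie-breaking rule. An exchange argument, which changes many actions at once, shows that this optimum does not need the extra information. Live variables outside every hidden set are then common knowledge, so the problem can be solved separately for each of their values. The full proof is in Appendix A.3. □

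**Algorithm 1** GTRP

1. Compute the reaches and the essential set $\mathbf E$.
2. For each C-component $\mathbf K$ of $\mathbf E$, find a dataset that supplies $\mathbf K$. If there is none, return FAIL.
3. Return Eq. (2) with $Q[\mathbf E]=\prod_{\mathbf K}Q^*[\mathbf K]$, each factor computed from its dataset.

**Corollary 1.** *In the setting of Def. 2, the following are equivalent:*

1. *optimal policies are g-transportable;*
2. *GTRP does not fail;*
3. *the causal effect $P^*_{\mathbf v\setminus\mathbf e}(\mathbf e)$ is determined by the data in all finite positive models.*

*They can be decided in polynomial time.*

*Proof.* Thm. 3 shows that (2) implies (1), and Thm. 2 gives the converse. Since $P^*_{\mathbf v\setminus\mathbf e}(\mathbf e)=\prod_{\mathbf K}Q^*[\mathbf K]$, (2) implies (3). Lemma 2 below gives the converse. The running time is treated in Appendix A.4. □

In particular, suppose the only data come from a source that offers every experiment and differs from the target at a single variable. Then optimal policies are g-transportable exactly when that variable is not essential.

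## 5 Conclusions

For any acyclic pattern of observation, transporting optimal policies is equivalent to transporting one causal effect, which can be read off the graph. The same analysis determines which observations can have value.

The necessity results allow large state spaces and utilities that depend jointly on all the actions. For fixed small state spaces, additive utilities, or utilities known to ignore some actions, the criterion remains sufficient, but we do not claim that it is necessary. In particular, we do not settle the value of information in insoluble diagrams where some action is not a parent of the utility.

## A Appendices

### A.1 Relationships with Earlier Problems and Methods

With empty contexts, $\mathbf E$ is the set of ancestors of $\mathbf Y$ in $\mathcal G\setminus\mathbf X$. Our criterion then coincides with the g-transportability of $P^*_{\mathbf x}(\mathbf y)$. Lemma 2 is a convenient form of the known negative result for that problem (Lee, Correa, and Bareinboim 2019; 2020; Kivva et al. 2022). It perturbs the uniform distribution, in the manner of Evans (2018).

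Rules 1–3 are related to the requisite information of Shachter (1998), and Milch and Koller (2008) study jointly ignorable observations in games. Forcing decisions to pass information through recursively attached tests appears in van Merwijk, Carey, and Everitt (2022) and Carey, Lee, and Evans (2024). Our tests must also keep information secret and withstand collusion. For this we borrow the ideas of information checking (Rabin and Ben-Or 1989) and of cryptography from noisy channels (Crépeau and Kilian 1988). The proof of Thm. 3 uses the static reduction of Witsenhausen (1988) and conditioning on common information (Nayyar, Mahajan, and Teneketzis 2013).

### A.2 Construction of Counterexamples

The value of each vertex will be a tuple of finite *registers*. A register of a chance vertex is computed from fresh randomness, the registers of its parents, and earlier registers of the same vertex. The registers of an action are chosen by the policy, but each has a *prescribed* value computed from the context. Following the prescriptions gives the *honest run*. We view the utility as a referee who reads the registers at $\mathbf X\cup\mathbf Y$. Action registers are grouped into *tasks*, and the referee gives each task a score in $\{0,1,2\}$.

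Compute the reaches in stages. A stage adds one vertex to one reach by Rule 1, 3, 4 or 5, and then applies Rule 2 until nothing changes. An action enters a hidden set only by Rule 2. So if the family of an action meets $\mathbf H_X$, one of its parents is in $\mathbf H_X$.

We define two constructions by recursion on the order in which vertices are added. Each call uses fresh randomness. "Close" refers to total variation in the honest run, within any tolerance set by the caller.

- **Key**$(X,N)$, for $N\in\mathbf H_X$, puts a uniform bit at $N$, which the referee decodes in the honest run. The bit is close to independent of the construction's registers outside $\mathbf H_X$. Here $\mathbf H_X$ is taken at the end of the stage in which $N$ entered. Repetition gives keys in $\{0,\dots,q-1\}$ for any power of two $q$.
- **Claim**$(V,Z,\beta)$, for an action $V$ and a bit $\beta$ at $Z\in\mathbf T_V$, gives $V$ a bit $c$ and gives the referee a test. The caller prescribes $c$, subject to $c\le\beta$, and the honest run passes the test. When $c=0$, the laws of the construction's registers outside $Z$ under $\beta=0$ and $\beta=1$ are close. If $Z\in\mathbf B_V$, the laws of its registers outside $\{Z,V\}$ are close for all $(\beta,c)$.

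The action registers of a claim belong to the task that calls it.

**Three derived operations.** *Disclosure* of $\beta$ by $V$ with permission $\kappa$ is a task consisting of one claim, with prescription $c=\beta\kappa$. The bit $\kappa$ is either 1 or a function of a key held by a parent of $V$. The score is 0 if the test fails or $c>\kappa$, and $1+c$ otherwise.

To *publish* a register of a live vertex, copy it along a chance path to $\mathbf Y$ or to some $\mathbf B_V$. In the second case, $V$ discloses each of its bits with permission 1.

To *censor* a register $z$ of $Z\in\mathbf T_V$ at $V$, we use a key that specifies forbidden values of $z$. The key is held by a parent of $V$, or by $V$ itself if $V$ is a chance vertex. The output is $y=\bot$ if $z$ is forbidden, and $y=z$ otherwise. A chance vertex $V$ is live, so it computes and publishes $y$. An action $V$ discloses $1[z=\zeta]$ for each value $\zeta$, with permission $1[\zeta\text{ is not forbidden}]$. In both cases the referee learns $y$. The new registers outside $Z$ have a law close to one that depends only on $y$.

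**Construction of claims.** Choose an action $W$ descending from $V$ with $Z\in\mathbf B_W$, taking $W=V$ if possible. Copy $c$ along a directed path to $W$, and give $W$ a *ticket* register. The test requires every copy held by an action to equal $c$. It also requires the ticket to be blank if $c=0$ and valid if $c=1$. Validity depends on the rule that put $Z$ in $\mathbf B_W$.

*Rule 1.* The referee reads $\beta$ at $Z\in\mathbf Y$. The ticket is trivial, and is valid exactly when $\beta=1$.

*Rule 2.* A parent $N$ of $Z$ lies in $\mathbf H_W$. Obtain a key $k$ with $q$ values from Key$(W,N)$. The vertex $Z$ stores $k$ if $\beta=1$, and a blank otherwise. The only valid ticket is $k$.

*Rule 3.* We have $Z\in\mathbf T_{V'}$ and some $N\in\mathbf H_W$ in the family of $V'$, a parent if $V'$ is an action. Obtain keys $k_{i,0},k_{i,1}$ for $i\le\ell$, each with $q$ values, from Key$(W,N)$. The vertex $Z$ draws pairs $z_i=(\beta_i,\lambda_i)$ in $\{0,1\}\times\{0,\dots,q-1\}$, uniformly subject to $\bigoplus_i\beta_i=\beta$. Censor each $z_i$ at $V'$, forbidding $(0,k_{i,0})$ and $(1,k_{i,1})$. A ticket is valid if it is a list of pairs of parity 1 that would have produced the same outputs. The prescribed ticket for $c=1$ is $(z_i)_i$.

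Privacy is immediate in the first two cases. In the third, each pair is censored with probability $1/q$, independently of the $\beta_i$. Once one pair is censored, the keys and outputs carry no information about $\beta$. The exceptional probability $(1-1/q)^\ell$ is small for large $\ell$.

Call a valid ticket *forged* if $\beta=0$ or if it differs from the prescribed ticket. In the second case, forging means naming $k$ although $Z$ stored a blank. In the third, it means naming some $k_{i,1-\beta_i}$, on which the outputs do not depend.

**Construction of keys.** Consider the rule that put a vertex $Z$ in $\mathbf H_X$.

*Rule 1.* The vertex $Z\in\mathbf Y$ draws a bit.

*Rule 2.* The vertex $Z$ copies a key from a parent in $\mathbf H_X$. If $Z$ is an action, this is a *copy task*. It scores 1 for agreement with the decoded key, and 0 otherwise.

*Rule 3.* We have $Z\in\mathbf T_V$, and keys $k_1,\dots,k_\ell\in\{0,1\}$ hidden from $X$ are available in the family of $V$. The vertex $Z$ draws uniform bits $z_i$. Censor $z_i$ at $V$, forbidding $k_i$. The referee recovers every $z_i$, and the new key is $\bigoplus_i z_i$. A censored $z_i$ equals the hidden bit $k_i$, and some bit is censored except with probability $2^{-\ell}$. So the new key is hidden.

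*Rule 4.* The vertex $Z\in\mathbf B_V$ draws a bit, and $V$ discloses it with permission 1. Both $Z$ and $V$ are in $\mathbf H_X$ by the end of the stage, so the bit is hidden.

*Rule 5.* Take $\mathbf H_W$ and $\mathbf O_W$ as they were before the stage. Shorten the path so that $V_k$ is its only vertex in $\mathbf O_W$. Obtain a key $j$ with $q$ values from Key$(W,N)$, where $N\in\mathbf H_W$ is a parent of $V_k$. The vertex $Z$ draws a uniform bit $b$, which is the new key, and a uniform residue $z$ modulo $q$. A single *signal task* has these prescriptions:

- $V_1,\dots,V_{k-1}$ copy $(b,z)$, and $V_k$ outputs $(b,j-z)$;
- $W$ has a claim on the bit $1[\zeta_b=z]$ for every pair of residues $\zeta=(\zeta_0,\zeta_1)$, and sets $c=1$ only for the pair with $\zeta_b=z$ and $\zeta_{1-b}=j-z$.

Let $(b',e)$ be the actual output of $V_k$. The score is 1 if the following all hold, and 0 otherwise:

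- all tests pass, and exactly one pair $\zeta$ is claimed;
- $\zeta_0+\zeta_1=j$ and $e=\zeta_{1-b'}$;
- $V_1,\dots,V_{k-1}$ hold $(b',\zeta_{b'})$.

The referee reads $b$ at $V_k$. Given $j$, the honest pair $\zeta$ is uniform on $\zeta_0+\zeta_1=j$ for both values of $b$. By the privacy of claims, $b$ is close to independent of the registers outside $\{Z,V_1,\dots,V_k\}$. These vertices are in $\mathbf H_X$ by the end of the stage.

**Enforcing the prescriptions.** Each construction calls only on facts established earlier in the computation of the reaches, so the recursion is finite. Number the tasks $\tau=1,2,\dots$ in order of creation. A call first creates its own task, if it has one, and fixes the sizes of all action registers in that task. It then makes its other calls, building each key only after everything that uses that key. This gives the following property:

> (∗) The inputs of a task, and the referee's decoding of them, depend only on chance randomness and on action registers of later tasks.

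Give one action $X$ a further bit, its *bet*. Let $\chi$ be a bit that the referee decodes in the honest run, and set
$$u=1[\text{bet}=\text{decoded }\chi]+\sum_\tau 3^\tau\,\mathrm{score}_\tau .$$
Let $h$ be the expectation of the sum over $\tau$ in the honest run.

**Lemma 1.** *Assume (∗) and let $\varepsilon>0$. The sizes and tolerances can be chosen so that every policy has expected utility at most*
$$h+P\big(\varphi(\mathbf C_X)=\chi\big)+\varepsilon,$$
*where $\varphi$ is the policy's betting rule and the probability refers to the honest run.*

*Proof.* Couple the actual and honest runs through their chance randomness. If their task registers agree, their scores agree and the bet is made on the honest context.

Otherwise, let $\tau$ be the last task whose action registers differ. By (∗), its inputs are the same in both runs, as are the scores of all later tasks. Call $\tau$ *lucky* if it contains a forged ticket, or if it is a signal task that scores 1 with $b'\ne b$.

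If $\tau$ is not lucky, it scores less than in the honest run. Indeed, a deviating disclosure either scores 0 or omits a claim that the honest run makes. In a signal task scoring 1 without forgery, $\zeta_b=z$, so $\zeta$ is the honest pair, and $b'=b$ then forces all its registers to be honest. The loss is at least $3^\tau$. This exceeds the possible gain $1+\sum_{\tau'<\tau}2\cdot3^{\tau'}$.

It remains to bound the probability that $\tau$ is the last deviating task and is lucky.

Consider a forgery by $W$. Fix values for the bet, the action registers of earlier tasks, and the non-ticket action registers of $\tau$. The number of choices is fixed before the ticket's size $q$ is selected. Condition on all randomness outside the construction of the ticket's keys. For a ticket of the third kind, condition also on the values $k_{i,\beta_i}$. Later tasks are honest, and the keys are used only in the manner described above. So the context of $W$ is now a function of the key construction's honest registers outside $\mathbf H_W$. Hence $W$ forges with probability at most $1/q$ plus a tolerance. Take a union bound over the fixed values and over the claims of $\tau$.

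Now consider a signal task that is lucky without forgery. Then $V_k$ outputs $(1-b,z)$, and the claim of $W$ names $j$. Fix the bet and the action registers of earlier tasks, and condition on all randomness outside the construction of $j$. Each $V_i$ with $i<k$ either lies in $\mathbf H_W$ or has no parent in it, because $V_i\notin\mathbf O_W$. So the context of $W$ is again a function of the key construction's honest registers outside $\mathbf H_W$. The same bound applies.

For each task, choose the size of $j$ first and the ticket sizes next. We can thus make its probability of luck at most $\varepsilon6^{-\tau}/3$. Luck gains at most $3^{\tau+1}$, so the total expected gain is at most $\varepsilon$. □

*Proof of Theorem 1.* If $Z\notin\mathbf H_X$, apply Thm. 3. Otherwise let $\chi$ be the bit of Key$(X,Z)$, with tolerance $\varepsilon<1/4$. By Lemma 1, no policy earns more than $h+\frac12+2\varepsilon$. If $X$ observes $Z$, the honest policy with a correct bet earns $h+1$. □

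**Models with equal data.** We now write bits as signs.

**Lemma 2.** *Let $\mathbf K$ be connected by bidirected edges and not supplied. Let $N$ be a member of $\mathbf K$ or an observed parent of one in $\mathcal G$. There are $s>0$ and two collections of models, with variables $\beta_V\in\{\pm1\}$ and positive kernels, in which all data are uniform and*
$$Q^*[\mathbf T]=2^{-|\mathbf T|}(1\pm s\chi),\qquad \chi=\prod_{V\in\mathbf K\cup\{N\}}\beta_V,$$
*whenever $\mathbf K$ is a C-component of $\mathbf T$.*

*Proof.* We work in $\mathcal G$. Let $\mathbf D$ range over the supersets of $\mathbf K$ that are connected by bidirected edges. Set $a_{\mathbf K}=1$. For larger $\mathbf D$, set $a_{\mathbf D}=0$ if $\mathbf D$ reduces to $\mathbf K$, and $a_{\mathbf D}=-\sum_{\mathbf D'\subsetneq\mathbf D}a_{\mathbf D'}$ otherwise. Put $A(\mathbf T)=\sum_{\mathbf D\subseteq\mathbf T}a_{\mathbf D}$. Then $A(\mathbf T)=0$ unless $\mathbf T$ contains $\mathbf K$ and reduces to it.

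If some $V\in\mathbf D\setminus\mathbf K$ has no child in $\mathbf D$, then $a_{\mathbf D}=0$. To see this, assume that $\mathbf D$ does not reduce to $\mathbf K$, so that $\mathbf D\setminus\{V\}$ does not either. By induction, proper subsets containing $V$ have coefficient zero. Hence $a_{\mathbf D}=-A(\mathbf D\setminus\{V\})=0$.

When $a_{\mathbf D}\neq0$, we can therefore write $\chi=\prod_{V\in\mathbf D}\chi_{\mathbf D,V}$, where $\chi_{\mathbf D,V}$ is $\beta_V$ times a product of signs of parents of $V$. The sign of each vertex in $\mathbf D\setminus\mathbf K$ is cancelled at one of its children. If $N\notin\mathbf K$, the factor $\beta_N$ is inserted at a child in $\mathbf K$.

For each such $\mathbf D$, choose a bidirected spanning tree and put a fresh uniform sign in each of its UCs. Let $\omega_{\mathbf D,V}$ be the product of these signs incident to $V$. Give $V$ the kernel
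$$\tfrac12\Big(1+\sum_{\mathbf D\ni V}\gamma_{\mathbf D,V}\,\chi_{\mathbf D,V}\,\omega_{\mathbf D,V}\Big),\qquad\text{where }\prod_{V\in\mathbf D}\gamma_{\mathbf D,V}=\pm s\,a_{\mathbf D}.$$
For small $s$, the coefficients can be taken small enough to make the kernels positive.

Expand the product of the kernels of $\mathbf T$ and average. A term survives only if each $\mathbf D$ is selected by all of its vertices or by none. The sets $\mathbf D$ all contain $\mathbf K$, so at most one is selected. Thus $Q[\mathbf T]=2^{-|\mathbf T|}(1\pm sA(\mathbf T)\chi)$.

Use these kernels in every domain with $\Delta^i\cap\mathbf K=\emptyset$. Its data are uniform because $\mathbf K$ is not supplied. In any other domain, make the kernel of one vertex of $\Delta^i\cap\mathbf K$ uniform. All its data are then uniform as well. □

*Proof of Theorem 2.* Let $\mathbf K$ be the unsupplied component. Choose $X$ such that the family of a member of $\mathbf K$ meets $\mathbf H_X$. By Rule 3, all UCs of $\mathbf K$ are in $\mathbf H_X$. Their live children are essential, and so belong to $\mathbf K$.

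Let $N$ be the first vertex, among $\mathbf K$ and its parents, to enter $\mathbf H_X$. A UC enters only by Rule 3, after another member of the family of one of its live children. Hence $N$ is observed. Apply Lemma 2, and call its variables the *base* registers.

Let $\mathbf A$ consist of the observed chance variables that are live or lie outside $\mathbf H_X$. A non-live chance vertex outside $\mathbf H_X$ has no parent in $\mathbf H_X$, since Rule 2 would put it in $\mathbf B_X$. So $\mathbf A$ is closed under observed chance parents, and $\mathbf K$ is a C-component of $\mathbf A$. Given fixed base values for the actions, the base registers of $\mathbf A$ therefore have the law $2^{-|\mathbf A|}(1\pm s\chi)$.

Now add further registers, as follows.

- Publish $\beta_V$ for each $V\in\mathbf K\setminus\{N\}$.
- Let $k$ be the sign given by Key$(X,N)$. If $N$ is a chance vertex, it is live, and we publish $\beta_Nk$. If $N$ is an action, its copy of $k$ serves as its base register.
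- Fix the base registers of the remaining actions by tasks that score 1 for the value $+1$ and 0 otherwise.

Create the publications first, the key next, and the fixing tasks last, so that (∗) holds. The referee decodes $\chi$. Use the same added registers, and the same utility from Lemma 1, for both signs.

In the honest run, the base registers of $\mathbf A\setminus\{N\}$ and the published values are uniform and independent of $\chi$. Up to the tolerance, this remains true given the registers of Key$(X,N)$ outside $\mathbf H_X$. So the joint law of $\mathbf C_X$ and $\chi$ is within $\varepsilon$ of a product law whose first factor is the same in both targets. The two success probabilities of any betting rule therefore sum to at most $1+2\varepsilon$.

By Lemma 1, the expected utilities of any policy in the two targets sum to at most $h^++h^-+1+4\varepsilon$. By linearity this includes randomized policies. The honest policy with the better constant bet earns $h^\pm+(1+s)/2$ in each target. For $4\varepsilon<s$, no policy is optimal in both.

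Finally, use the same mechanisms for the added registers in all domains. When an action variable is not intervened on, let its added registers be uniform. To obtain positivity, replace the added registers of each observed variable by uniform noise with a small probability. The strict gap above persists. The base mechanisms do not read the added registers, and the added mechanisms do not read the base UCs. Each data distribution is thus the uniform base distribution times a kernel common to both collections, so the data agree. □

### A.3 Proof of Theorem 3

Put $\mathbf F_X=\mathbf L\setminus(\mathbf H_X\cup\mathbf B_X)$. Two actions are *tied* if they have the same hidden set. Let $\bar{\mathbf T}_X$ be the union of $\mathbf T_V$ over the actions $V$ tied with $X$. Note that $\mathbf B_X\subseteq\bar{\mathbf T}_X\subseteq\mathbf L$. We say that $V$ *follows* $X$ if there is a sequence $X=V_0,\dots,V_k=V$, with $k\ge0$ and $V_{j-1}\in\mathbf O_{V_j}$.

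**Lemma 3.** *For actions $X$ and $V$:*

- *(a) $\mathbf C_V\cap\mathbf H_X=\emptyset$ if and only if $\mathbf H_X\subseteq\mathbf H_V$. This holds whenever $V\notin\mathbf H_X\cup\mathbf O_X$.*
- *(b) Tied actions have the same boundary and the same signals.*
- *(c) Every live descendant of $X$ lies in $\mathbf H_X$.*
- *(d) If $\bar{\mathbf T}_V$ meets $\mathbf F_X$, then $\mathbf H_X\subseteq\mathbf H_V$.*
- *(e) If $V\ne X$ follows $X$, then $\bar{\mathbf T}_V\setminus\mathbf H_X\subseteq\mathbf T_X$.*

*Proof.* (a) Assume $\mathbf C_V\cap\mathbf H_X=\emptyset$, and use induction on the derivation of a member of $\mathbf H_X$. Rules 1–3 transfer directly to $V$. In Rules 4 and 5, the vertices required to be outside $\mathbf C_X$ lie in $\mathbf H_X$ by Rule 2. They are therefore outside $\mathbf C_V$, and the rule applies to $V$. The converse is immediate, and the last sentence follows from Rule 2.

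(b) Only Rules 1–3 add members of $\mathbf C_X$, and they depend on $X$ only through $\mathbf H_X$.

(c) The chance path witnessing liveness consists of descendants of $X$, so it avoids $\mathbf C_X$. If it ends in $\mathbf B_W$, then $W\notin\mathbf C_X$ too. Its end lies in $\mathbf H_X$ by Rule 1 or 4. Apply Rule 3 backwards along the path.

(d) Some $V'$ tied with $V$ has an input in $\mathbf F_X$. By Rule 3, $V'$ has no parent in $\mathbf H_X$. Apply (a).

(e) By (b), every action tied with $V$ is a proper descendant of $X$. So each $Z\in\bar{\mathbf T}_V$ lies in $\mathbf B_W$ for a descendant $W$ of $X$. If $Z\notin\mathbf H_X$, Rule 4 gives $Z\in\mathbf C_X$, and hence $Z\in\mathbf T_X$. □

**A relaxed problem.** In this appendix, $\mathbf n$ and $\mathbf m$ are assignments to all of $\mathbf L$, including live UCs. A *relaxed policy* $g$ gives each action a rule $g_X$, whose *arguments* are the values on $(\mathbf L\setminus\mathbf H_X)\cup\mathbf O_X$. Since $\mathbf O_X\subseteq\mathbf C_X$, these rules define actions $\xi(\mathbf n)$ recursively. By Lemma 3(a), the arguments of $g_X$ determine all actions outside $\mathbf H_X$. Writing $p_V$ for the kernels, set
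$$w(\mathbf n,\mathbf x)=u(\mathbf x,\mathbf n_{\mathbf Y})\prod_{V\in\mathbf L}p_V(\mathbf n,\mathbf x),\qquad J(g)=\sum_{\mathbf n}w(\mathbf n,\xi(\mathbf n)).$$

**Lemma 4.** *No policy has expected utility above $\max_gJ(g)$, even with the enlarged contexts of Thm. 3. Each lean policy induces a relaxed policy whose value $J$ is its expected utility.*

*Proof.* Represent each non-live chance vertex as a function of its parents and independent noise. Fix the noise at a value that maximizes the conditional expected utility.

Consider a vertex outside $\mathbf H_X$ that is not an argument of $g_X$. It is a non-live chance vertex or an action outside $\mathbf O_X$. By Rule 2 it has no parent in $\mathbf H_X$. By Lemma 3(a), this remains true after the enlargement. Recursively, every such vertex, including $X$, is a function of the arguments of $g_X$. The chance parents of live vertices are live, so the expected utility is $J(g)$. For a lean policy, the fixed noise plays no role. □

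Assume for now that all kernels are positive. Choose algebraically independent positive numbers $\rho(\mathbf x)$ and $\rho_V(v)$, and put
$$J'(g)=\sum_{\mathbf n}\rho(\xi(\mathbf n))\prod_{V\in\mathbf L}\rho_V(n_V).$$
The number $J'(g)$ determines $\xi$. Fix a relaxed policy $g$ that maximizes $(J,J')$ lexicographically. Every maximizer has the same $\xi$.

Call two live vertices *adjacent* if they lie in the family of one live vertex, or in one set $\bar{\mathbf T}_V$. By Rules 2 and 3 and Lemma 3(a), a vertex adjacent to a member of $\mathbf H_X$ lies in $\mathbf H_X\cup\mathbf B_X$. For a nonempty connected set $\mathbf F\subseteq\mathbf L$, each action $X$ is therefore of exactly one type:

- *blind*, if $\mathbf F\subseteq\mathbf H_X$;
- a *reader*, if $\mathbf F$ meets $\mathbf B_X$;
- *aware*, if $\mathbf F\subseteq\mathbf F_X$.

An action *uses* a set that meets $\bar{\mathbf T}_X$. Readers use $\mathbf F$. Call an action *free* if it follows no aware action. We need the following fact:

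> (†) If an aware action $X$ uses $\mathbf F$, then all members of $\mathbf O_X$ are free.

Indeed, suppose a member of $\mathbf O_X$ follows an aware action $X'$. Then $X'$ uses $\mathbf F$ by Lemma 3(e), so $X$ and $X'$ are tied by (d). By (b), $\mathbf O_{X'}$ contains a descendant of $X'$, which is impossible.

**Lemma 5 (Exchange).** *Let $\mathbf n,\mathbf n'$ differ only on a connected set $\mathbf F$, and put $\mathbf x=\xi(\mathbf n)$ and $\mathbf x'=\xi(\mathbf n')$. Suppose that*

- *(i) $\mathbf x$ and $\mathbf x'$ agree on free actions, and*
- *(ii) $(\mathbf n,\mathbf x')$ and $(\mathbf n',\mathbf x)$ obey the rule of every reader.*

*Then $\mathbf x=\mathbf x'$.*

*Proof.* If no action is aware, (i) suffices. Otherwise $\mathbf F\cap\mathbf Y=\emptyset$. Let $\mathbf S$ consist of the live vertices and free actions that lie in no aware action's hidden set. Then $\mathbf F\subseteq\mathbf S$.

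First, under $g$, the values on $\mathbf S$ determine the arguments of every reader $V$. By Lemma 3(d), these arguments lie in no aware action's hidden set. If $V$ is free, they lie in $\mathbf S$. Otherwise $V$ follows an aware action $X$, which uses $\mathbf F$ by (e). By (d) and (†), the arguments of $X$ lie in $\mathbf S$, and they determine those of $V$.

Let $\Omega$ be the set of $\mathbf m$ for which $(\mathbf m,\xi(\mathbf m))$ agrees with $(\mathbf n,\mathbf x)$ on $\mathbf S$. Define $\Omega'$ likewise from $(\mathbf n',\mathbf x')$. For $\mathbf m\in\Omega$, obtain $\mathbf m'$ by substituting $\mathbf n'_{\mathbf F}$. By induction along $\mathcal D$, free actions take the same values at $\mathbf m$ and $\mathbf m'$. A blind action has the same arguments at both. A free reader has its arguments from $(\mathbf n,\mathbf x)$ and $(\mathbf n',\mathbf x')$ respectively, and (i) applies. Thus $\mathbf m'\in\Omega'$. By symmetry, $\mathbf m\mapsto\mathbf m'$ is a bijection.

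Modify $g$ as follows. Each aware action checks whether the values on $\mathbf S$ are those of $(\mathbf n,\mathbf x)$. If so, it applies its old rule with $\mathbf n'_{\mathbf F}$ in place of $\mathbf n_{\mathbf F}$. It can compute these values from its arguments, using only the unchanged rules of free actions. So we obtain a relaxed policy, with induced map $\tilde\xi$.

Outside $\Omega$, nothing changes. On $\Omega$, we have $\tilde\xi(\mathbf m)=\xi(\mathbf m')$, by induction along $\mathcal D$. This is immediate for blind and aware actions. A reader receives its arguments from $(\mathbf n,\mathbf x')$, so by (ii) it takes its value in $\mathbf x'$, as it does at $\mathbf m'$.

Write $w=\psi w_0$, where $\psi$ is the product of the kernels whose family meets $\mathbf F$. By Rules 2 and 3 and Lemma 3(c), these families lie in $\mathbf S$. Also, $w_0$ does not depend on $\mathbf F$. The modification therefore changes $J$ by $\psi(\mathbf n,\mathbf x)\,d$, where
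$$d=\sum_{\mathbf m\in\Omega}\big[w_0(\mathbf m,\xi(\mathbf m'))-w_0(\mathbf m,\xi(\mathbf m))\big].$$
The modification with the roles of $\mathbf n$ and $\mathbf n'$ reversed changes $J$ by $-\psi(\mathbf n',\mathbf x')\,d$. Optimality and positivity give $d=0$. The same argument then applies to $J'$. So the modified policy is also a lexicographic maximizer, and $\tilde\xi=\xi$. Evaluating at $\mathbf n$ gives $\mathbf x'=\mathbf x$. □

**Lemma 6 (Locality).** *Let $\mathbf x=\xi(\mathbf n)$, and let $\mathbf D$ be the set where $\mathbf n'$ differs from $\mathbf n$. If $(\mathbf n',\mathbf x)$ obeys the rule of every action that uses $\mathbf D$, then $\xi(\mathbf n')=\mathbf x$.*

*Proof.* We use induction on the number of connected components of $\mathbf D$. Each action uses at most one component, and tied actions use the same one.

Some component $\mathbf F$ has no user that is aware of another component. Otherwise there would be an infinite sequence of actions, each aware of the component used by the next and itself using a different one. Their hidden sets would increase strictly, by Lemma 3(d).

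The users of $\mathbf F$ are therefore blind to the other components. Let $\mathbf n''$ be $\mathbf n$ with $\mathbf n'_{\mathbf F}$ substituted. Then $(\mathbf n'',\mathbf x)$ obeys the rules of these users.

Consider the actions that follow no aware non-user of $\mathbf F$. Each is blind to $\mathbf F$ or uses it. By induction along $\mathcal D$, they take the same values at $\mathbf n$ and $\mathbf n''$. They include all free actions. By Lemma 3(e), they also include all readers and their signals. Both hypotheses of Lemma 5 follow, so $\xi(\mathbf n'')=\mathbf x$. Now replace $\mathbf n$ by $\mathbf n''$. □

**Lemma 7.** *The map $\xi$ is induced by a lean policy.*

*Proof.* Suppose not. Then for some action $X$ there are $\mathbf x=\xi(\mathbf n)$ and $\mathbf x'=\xi(\mathbf n')$ such that $(\mathbf n,\mathbf x)$ and $(\mathbf n',\mathbf x')$ differ at $X$ but nowhere in $\mathbf C_X$. Let $\mathbf D$ be the set of vertices outside $\mathbf H_X$ where they differ. Choose the pair with $|\mathbf D|$ smallest.

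Among the actions $V\in\mathbf D$ with $\mathbf O_V\cap\mathbf D=\emptyset$, which include $X$, choose $X_0$ with inclusion-maximal hidden set $\mathbf H$. By Lemma 3(a), $\mathbf H\supseteq\mathbf H_X$. By Rule 4, $\mathbf B_{X_0}\cap\mathbf D=\emptyset$. Hence $\mathbf D_0=(\mathbf D\cap\mathbf L)\setminus\mathbf H$ lies in $\mathbf F_{X_0}$. It is nonempty, because the arguments of $X_0$ must differ. Call an action $V$ *lower* if $\mathbf H_V\supsetneq\mathbf H$.

*Step 1: $(\mathbf n,\mathbf x')$ and $(\mathbf n',\mathbf x)$ obey the rule of every lower action $V$.* By symmetry we treat $(\mathbf n,\mathbf x')$. We use downward induction on $\mathbf H_V$. If $\mathbf O_V\cap\mathbf D=\emptyset$, then $V\notin\mathbf D$ by maximality, and the claim is immediate.

Otherwise, start from an action in $\mathbf O_V\cap\mathbf D$. It lies outside $\mathbf H\cup\mathbf O_{X_0}$, so it is lower or tied with $X_0$. If it is lower, it has a signal in $\mathbf D$ by maximality, and we repeat. This yields actions $V_1,\dots,V_k\in\mathbf D$, each a signal of the next, with $V_1$ tied with $X_0$ and $V_k\in\mathbf O_V$.

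Suppose $Z\in\bar{\mathbf T}_V\cap\mathbf D$. Then $Z\in\mathbf T_W$ for some $W$ tied with $V$, so $Z\notin\mathbf H$ and $V_k\in\mathbf O_W$. Lemma 3(e) gives $Z\in\mathbf C_{V_1}$. Since $\mathbf D$ avoids $\mathbf C_X$, Rule 5 puts $Z$ in $\mathbf H_X$, contrary to $Z\in\mathbf D$. So $\bar{\mathbf T}_V\cap\mathbf D=\emptyset$.

Let $\hat{\mathbf n}$ equal $\mathbf n'$ on $\mathbf H_V$ and $\mathbf n$ elsewhere. It differs from $\mathbf n'$ on a subset of $\mathbf F_V$ that $V$ does not use. By Lemma 3(d), every user of this subset has a strictly larger hidden set than $V$. By induction, $(\hat{\mathbf n},\mathbf x')$ obeys the rules of these users. Lemma 6 gives $\xi(\hat{\mathbf n})=\mathbf x'$, so $(\mathbf n,\mathbf x')$ obeys $g_V$.

*Step 2: $\mathbf D_0$ is connected, and $X_0$ uses it.* Let $\mathbf F$ be the component of $\mathbf D_0$ that $X_0$ uses, or the empty set if there is none. By Lemma 3(d), every user $V$ of $\mathbf D_0\setminus\mathbf F$ is lower. If $\mathbf F\neq\emptyset$, then $V$ is blind to $\mathbf F$: it cannot use a second component, and awareness would give $\mathbf H_V\subseteq\mathbf H$.

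By Step 1 and Lemma 6, we can replace $\mathbf n$ by $\mathbf n'$ on $\mathbf D_0\setminus\mathbf F$ without changing $\mathbf x$. Minimality of $|\mathbf D|$ gives $\mathbf D_0=\mathbf F$.

*Step 3: the contradiction.* Let $\mathbf n''$ be $\mathbf n$ with $\mathbf n'_{\mathbf F}$ substituted, and let $\mathbf x''=\xi(\mathbf n'')$. Outside $\mathbf H$ we have $\mathbf n''=\mathbf n'$. Every reader of $\mathbf F$ is lower, by Lemma 3(b) and (d). So by Step 1 and induction along $\mathcal D$, $\mathbf x''$ and $\mathbf x$ agree on free actions.

By (†), these include $\mathbf O_{X_0}$. Thus $X_0$ has the same arguments in $(\mathbf n'',\mathbf x'')$ as in $(\mathbf n',\mathbf x')$, and $\mathbf x''=\mathbf x'$ outside $\mathbf H$. Step 1 now gives hypothesis (ii) of Lemma 5 for $\mathbf n$ and $\mathbf n''$. Hence $\mathbf x''=\mathbf x$, which contradicts $X_0\in\mathbf D$. □

*Proof of Theorem 3.* By Lemma 7, a lean policy attains $\max_gJ(g)$ when the kernels are positive. There are finitely many policies, so continuity extends this to all kernels.

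Let $\mathbf M=\mathbf L\setminus\bigcup_X\mathbf H_X$. Write $w=\alpha w_1$, where $\alpha$ is the product of the live kernels whose family meets no hidden set. By Lemma 3(c), these families contain no action. So $\alpha\ge0$ depends only on $\mathbf n_{\mathbf M}$. Up to a positive constant, $w_1$ is the weight of the model in which these kernels are uniform. A lean policy therefore attains the relaxed optimum for $w_1$.

The live UCs that lie in some hidden set are exactly the UCs with a child in $\mathbf E$. Lean policies do not read UCs. Summing over the UCs shows that the $w_1$-value of a lean policy is a fixed positive multiple of $\tilde J$. Hence any maximizer $\sigma$ of $\tilde J$ is optimal for $w_1$ among relaxed policies.

Every relaxed rule has $\mathbf n_{\mathbf M}$ among its arguments. Relaxed policies can thus be chosen separately for each value of $\mathbf n_{\mathbf M}$, and $\sigma$ must be optimal for each value. It remains optimal after weighting by $\alpha$. Lemma 4 completes the proof. □

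### A.4 Runtime Analysis of the Algorithm

If $\mathcal D$ has $v$ vertices, the reaches receive at most $v^2$ insertions. Updating the auxiliary sets and finding an applicable rule take polynomially many graph searches.

Reducibility can be tested greedily. If $\mathbf T$ reduces to $\mathbf K$ and $\mathbf K\subseteq\mathbf T'\subseteq\mathbf T$, then $\mathbf T'$ also reduces to $\mathbf K$, by applying the same steps within $\mathbf T'$. So no step can destroy reducibility.

The criterion is therefore decided in time polynomial in the size of the diagram and the number of datasets. This bound does not cover the numerical maximization of Eq. (2).
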